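# A sharp phase transition in maximum correntropy regression with tending-to-zero scale parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum correntropy criterion regression (MCCR) with a scale parameter $\sigma\to0$, in a linear model with Gaussian design and growing dimension $d$. There is an explicit critical scale $\sigma_c$, equal to $(3d/n)^{1/5}$ for standard Gaussian noise, and we find the exact asymptotic error on both sides of it. Above $\sigma_c$, the estimator is unique, and reweighted least squares with a decreasing scale computes it in polynomial time. Below $\sigma_c$, it is chaotic: resampling an arbitrarily small fixed fraction of the data moves it by a distance comparable to its whole error. For sharply peaked noise we also determine the optimal scale. It lies above $\sigma_c$ and gives a squared error of smaller order than $d/n$.

## 1 Introduction

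A few outliers can ruin a least squares fit. MCCR guards against them with the bounded loss $\sigma^2(1-e^{-t^2/\sigma^2})$, also called the Welsch loss. A smaller $\sigma$ rejects large residuals more firmly, but takes the objective further from convexity. Learning rates for fixed or growing $\sigma$ were proved by Feng et al. (2015) and Feng and Ying (2020), and Feng et al. (2020) connected the limit $\sigma\to0$ with modal regression. Jing and Yang (2021) considered $\sigma=n^\theta$ with $-1/4<\theta<0$, for noise with a positive Fourier transform. Their bound on the squared error approaches $\mathcal O(n^{-1})$ as $\theta$ and the entropy exponent of the hypothesis space approach zero.

These upper bounds leave three questions open. How small can $\sigma$ be before the estimator changes its behavior? Down to which scale can the global minimizer be computed? When does a vanishing scale improve accuracy, and which scale is then best?

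The more precise results in the literature concern benign landscapes. In fixed dimension, Yao and Li (2014) proved asymptotic normality for smooth noise when $n\sigma^5\to\infty$. Mei et al. (2018) proved uniqueness of the local minimum for a fixed loss and $n\ge Cd\log d$, and Hammouda et al. (2024) studied a region of convexity of the Welsch objective. For a fixed loss and $n\asymp d$, Vilucchio et al. (2025) obtained exact errors under a stability ("replicon") condition, explicitly leaving aside the case where it fails; see also Liu et al. (2026). Montanari and Saeed (2026) proved a form of landscape trivialization for large $n/d$ and conjectured the location of the sharp threshold.

This paper answers the three questions for linear regression with Gaussian design. To our knowledge, it gives the first explicit error formula for a redescending M-estimator on both sides of its landscape transition, together with an algorithm that succeeds all the way down to the transition.

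The reason for such precision is that, as $\sigma\to0$, the empirical correntropy behaves like an isotropic Gaussian field plus a radial potential. Such fields and their glass transitions were studied by Fyodorov and Sommers (2007), Klimovsky (2012) and Xu and Zeng (2022). We use the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). Our proof of chaos adapts the two-replica argument that Chen and Sen gave for even spin glasses, which rests on the bounds of Guerra (2003) and Aizenman et al. (2003). The Gaussian approximation follows Lindeberg's method as in Chatterjee (2005b). Local convexity is obtained from a Gaussian comparison for pairs of points; Celentano (2024) used a different Gaussian comparison for the same purpose.

Section 2 defines the estimator and the algorithm. Section 3 states and proves the results. Section 4 works out examples, and Section 5 concludes.

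## 2 Definition of MCCR

We observe independent copies $z=\{(x_i,y_i)\}_{i=1}^n$ of
$$Y=f^*(X)+\varepsilon,\qquad f^*(x)=\beta^*\cdot x,\qquad X\sim N(0,\Sigma),$$
where $\Sigma$ is an invertible $d\times d$ matrix and $\varepsilon$ is independent of $X$, with a fixed density $p$. Let $\mathcal H$ be the space of all linear functions on $\mathbb R^d$, with norm $\|f\|^2=\mathbb Ef(X)^2$. The MCCR estimator $f_z$ is any minimizer over $\mathcal H$ of
$$\mathcal E_z^\sigma(f)=\frac{\sigma^2}{n}\sum_{i=1}^n\Big(1-e^{-(y_i-f(x_i))^2/\sigma^2}\Big).$$
We will see that a minimizer exists with probability tending to one.

A step of iteratively reweighted least squares (IRLS) at scale $\sigma$ replaces $f$ by
$$\arg\min_{g\in\mathcal H}\sum_{i=1}^n e^{-(y_i-f(x_i))^2/\sigma^2}(y_i-g(x_i))^2 .$$
*Annealed IRLS* with ratio $\vartheta\in(0,1)$ performs $n^2$ such steps at each of the scales $\max(\vartheta^j,\sigma)$, $j=0,1,\dots$, and stops after the stage at scale $\sigma$. This is a form of graduated non-convexity (Blake and Zisserman, 1987).

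## 3 MCCR around the critical scale

### 3.1 Definitions and assumptions

**Assumption 1 (Noise).** The density satisfies $p\le p(0)<\infty$. It has a nonnegative Fourier transform, or it is unimodal with mode $0$. For some $\kappa>0$ and $0<\gamma\le2$,
$$p(0)-p(t)\sim\kappa|t|^\gamma\qquad(t\to0).$$

No moments are required. Gaussian, Cauchy and other symmetric stable laws have $\gamma=2$. The Laplace law has $\gamma=1$, and the Linnik law of index $\alpha\in(1,2)$ has $\gamma=\alpha-1$. Finite mixtures of these are also covered.

**Assumption 2 (Dimension and scale).** As $n\to\infty$, we have $\sigma\to0$, $d\ge\log n$, and $n\sigma/d\ge n^\nu$ for some fixed $\nu>0$.

**Definition 1 (Critical scale).** Put
$$A=\sqrt{\frac2\pi}\,\frac{\gamma^2\kappa^2\,\Gamma(\frac{\gamma+1}2)^2}{p(0)},\qquad \tau=\frac{An\sigma^{2\gamma+1}}d,\qquad \tau_c=\frac34\Big(\frac53\Big)^{2-\gamma}.$$
The critical scale $\sigma_c$ is the value of $\sigma$ at which $\tau=\tau_c$.

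If $\log n\le d\le n^{1-c}$ for some $c>0$, then every fixed multiple of $\sigma_c$ satisfies Assumption 2.

**Definition 2 (The function $\chi$).** To each $\rho>0$ we attach three numbers $s,y,k$. For $\rho\le2/3$, let $s=y=1$ and $k=\rho$. For $\rho>2/3$, let $s,y>1$ and $k$ be determined by
$$\frac{y\log y-y+1}{(y-1)^2}=\frac{2s+1}{(s+1)(s^2+s+1)},\qquad k=\frac{y(s+1)}{s^2+s+1},\qquad \rho=s^2-1+k.\tag{1}$$
Set $\chi(\rho)=2ks^3$, and let $\rho(\tau)$ be the solution of
$$\tau\,\chi(\rho)\,(1+\rho)^{\gamma-2}=1.\tag{2}$$

Lemma 3 shows that these solutions exist and are unique, and that $\rho(\tau)$ is continuous and decreasing. Since $\chi(\rho)=2\rho$ for $\rho\le2/3$, we have $\rho(\tau_c)=2/3$.

### 3.2 Theoretical results

Assumptions 1 and 2 are in force in all four theorems.

**Theorem 1 (Exact error).** *If $\liminf\tau>0$, then*
$$\|f_z-f^*\|^2=(1+o_P(1))\,\tfrac12\sigma^2\rho(\tau).$$
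*If $\tau\to0$, then $\|f_z-f^*\|^2=\sigma^2\tau^{-1/\gamma+o_P(1)}$.*

Thus, for every admissible noise law, $\sigma_c$ is the scale at which the squared error reaches $\sigma^2/3$. For smooth noise and $\sigma\ge\sigma_c$, the theorem gives the classical variance formula $p(0)d/(\sqrt{2\pi}\,p''(0)^2n\sigma^3)$. Below $\sigma_c$, the second branch of $\chi$ takes over.

**Theorem 2 (Above the critical scale).** *Suppose that $\liminf\tau>\tau_c$. There are constants $\eta,c>0$ and $\vartheta_0<1$ such that the following statements hold with probability tending to one.*

1. *The set $\{f:\mathcal E_z^\sigma(f)\le\mathcal E_z^\sigma(f_z)+\eta\sigma^{3+\gamma}\}$ lies in a ball on which $\mathcal E_z^\sigma$ is $c\sigma^{1+\gamma}$-strongly convex. In particular, $f_z$ is unique.*
2. *Fix $\vartheta\in[\vartheta_0,1)$, and let $f_0$ be any estimator with $\|f_0-f^*\|=o_P(1)$. Annealed IRLS started from $f_0$ returns a function within $e^{-n}$ of $f_z$.*

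The algorithm solves $\mathcal O(n^2\log n)$ least squares problems. The least absolute deviation estimator can serve as $f_0$. Indeed, its objective, centered at $f^*$, is convex and is within $O_P(\sqrt{d/n})$ of its mean on the unit ball around $f^*$. That mean is a fixed, strictly increasing function of $\|f-f^*\|$.

For $0<t\le1$, let $z^t$ be obtained from $z$ by keeping the first $\lfloor tn\rfloor$ observations and replacing the others by independent copies.

**Theorem 3 (Stability and chaos).** *Suppose that $\tau\to\tau_0\in(0,\infty)$, and let $\rho=\rho(\tau_0)$, with $s$ as in Definition 2. For each fixed $t\in(0,1)$,*
$$\sigma^{-2}\|f_z-f_{z^t}\|^2\to\Delta_t\quad\text{in probability},$$
*where $\Delta_t$ is the unique solution in $(s^2-1,\rho)$ of $2(\rho-\Delta)(1+\Delta)^{3/2}=t\chi(\rho)$. Moreover,*
$$\lim_{t\uparrow1}\Delta_t=s^2-1,$$
*which is zero for $\tau_0\ge\tau_c$ and positive for $\tau_0<\tau_c$.*

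Call a procedure $\mathcal A$ *stable* if $\lim_{t\uparrow1}\limsup_n\mathbb P(\|\mathcal A(z)-\mathcal A(z^t)\|>\delta\sigma)=0$ for every $\delta>0$. For $\tau_0<\tau_c$, Theorem 3 shows that no stable procedure approximates $f_z$ to within $o_P(\sigma)$. The first statement of Theorem 2 also fails there (Remark 1), so its threshold is sharp.

To compare scales, put $e(\tau)=\frac12\rho(\tau)\tau^{2/(2\gamma+1)}$. The leading term in Theorem 1 is then $e(\tau)\,(d/An)^{2/(2\gamma+1)}$.

**Theorem 4 (Optimal scale).** *We have $e(\tau)>e(\tau_c)$ for every $\tau<\tau_c$. If $\gamma\ge1/2$, then $e$ decreases on $[\tau_c,\infty)$. If $\gamma<1/2$, then $e$ has a unique minimum, at*
$$\tau_o=\frac{(1+\rho_o)^{2-\gamma}}{2\rho_o}>\tau_c,\qquad\rho_o=\frac{1-2\gamma}3 .$$
*In this case every scale sequence allowed by Assumption 2 satisfies*
$$\|f_z-f^*\|^2\ge\big(e(\tau_o)+o_P(1)\big)\,(d/An)^{2/(2\gamma+1)},$$
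*with equality when $\tau\to\tau_o$. If, in addition, $p>0$ and $|(\log p)'(t)|\le C|t|^{\gamma-1}$ for $t\ne0$, then this rate is minimax optimal, even among estimators that know $p$.*

For $\gamma<1/2$, a vanishing scale therefore gives a squared error of order $o(d/n)$, and the best scale lies in the range where Theorem 2 computes the estimator.

### 3.3 Proofs of Theorems 1–4

We begin with two known results. The first is the Sudakov–Fernique inequality in the form given by Chatterjee (2005a).

**Lemma 1.** *Let $U,V$ be Gaussian vectors in $\mathbb R^M$ with equal means, and put $\delta_{ij}=\mathbb E(V_i-V_j)^2-\mathbb E(U_i-U_j)^2$. If all $\delta_{ij}\ge0$, then $\mathbb E\max U\le\mathbb E\max V$. In general, $|\mathbb E\max U-\mathbb E\max V|\le(\max|\delta_{ij}|\log M)^{1/2}$.*

**Lemma 2 (Chen and Sen, 2017, Theorem 1).** *Let $\xi$ be a polynomial with nonnegative coefficients. Let $Z$ be a centered Gaussian field on $\{u\in\mathbb R^d:|u|^2=\rho\}$ with covariance $\xi(u\cdot u')$. As $d\to\infty$,*
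$$\frac{\mathbb E\max Z}{\sqrt d}\to\inf_\varphi\mathcal Q(\varphi),\qquad\mathcal Q(\varphi)=\frac12\Big[\xi'(0)\varphi(0)+\int_0^\rho\Big(\xi''\varphi+\frac1\varphi\Big)\Big],$$
*where $\varphi$ ranges over the positive, continuous, concave, nonincreasing functions on $[0,\rho]$.*

We have rescaled their statement and written $\varphi(q)$ for their $L-\int_0^q\alpha$. The linear term of $\xi$ becomes their external field after conditioning and a rotation.

Lemma 2 extends to a power series with positive coefficients and radius of convergence greater than $\rho$. By Lemma 1 and comparison with a linear field, a tail $\tilde\xi$ of the series contributes at most $(\rho\tilde\xi'(\rho))^{1/2}$ to the left side. Removing it changes $\mathcal Q$ by a factor that tends to one uniformly in $\varphi$.

**Lemma 3.** *The map $s\mapsto\rho$ in (1) is a continuous increasing bijection from $[1,\infty)$ to $[2/3,\infty)$. The function $\chi(\rho)/(1+\rho)^2$ is continuous and increasing on $(0,\infty)$.*

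*Proof.* The left side of the first equation in (1) is $F(y)=\int_0^1\frac{1-x}{1+x(y-1)}dx$, which decreases from $1/2$ to $0$. Denote the right side by $\tilde F(s)$. Since $(2s+1)^2\ge3(s^2+s+1)$,
$$-\frac{d\log\tilde F}{d\log s}=\frac{s(2s+1)}{s^2+s+1}-\frac s{(s+1)(2s+1)}\ge\frac{s(3s+1)}{(s+1)(2s+1)}.\tag{3}$$
Hence $y(s)$ is well defined and increasing. The inequality $F(s^3)\le\tilde F(s)$ is equivalent to $\log s\le\frac{2(s^3-1)}{3s(s+1)}$, which follows from $\log s\le\frac{s^2-1}{2s}$. Therefore $y\le s^3$ and $k\le s^2$.

Writing $y=e^{2x}$, we have
$$-\frac{(yF)'}{yF'}=\frac{\sinh2x-2x}{2e^x(x\cosh x-\sinh x)}\ge e^{-2x/3}\ge\frac1s.\tag{4}$$
For the first inequality, compare derivatives. The derivative of $\sinh2x-2x$ is $4\sinh^2x$. That of $2e^{x/3}(x\cosh x-\sinh x)$ is at most $\frac83xe^{x/3}\sinh x$. Finally, $\sinh x\ge x\cosh(x/2)\ge\frac35\,5^{1/6}xe^{x/3}\ge\frac23xe^{x/3}$.

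Since $k=yF(y)(s+1)^2/(2s+1)$, (3) and (4) give
$$\ell:=\frac{d\log k}{d\log s}\ge\frac{3s+1}{(s+1)(2s+1)}+\frac{2s^2}{(s+1)(2s+1)}=1 .$$
This proves the first claim. Using $k\le s^2$,
$$\frac{d}{d\log s}\log\frac{2ks^3}{(s^2+k)^2}=\frac{(\ell-1)s^2+(3-\ell)k}{s^2+k}\ge\frac{2k}{s^2+k}>0 .$$
On $(0,2/3]$ the function is $2\rho/(1+\rho)^2$, which also increases. ∎

From now on, $Z$ is the centered Gaussian field on $\mathbb R^d$ with covariance
$$\mathcal C(u-u')=(1+|u-u'|^2/2)^{-1/2}.$$
On the sphere $|u|^2=\rho$, this equals $\xi(u\cdot u')$ with $\xi(q)=(1+\rho-q)^{-1/2}$.

**Lemma 4.** *For each $\rho>0$,*
$$d^{-1/2}\,\mathbb E\max_{|u|^2=\rho}Z(u)\to G(\rho):=\int_0^\rho\frac{dx}{2\sqrt{\chi(x)}}.$$

*Proof.* Put $\psi_0=\sqrt{\chi(\rho)}$ and $\psi_1=\psi_0/y$. Let $\psi$ equal $\psi_0$ on $[0,k]$ and decrease linearly to $\psi_1$ on $[k,\rho]$. Define $\Theta(q)=\int_0^q\psi^{-2}-\xi'(q)$. Direct integration gives
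$$\Theta(k)=\frac k{\psi_0^2}-\frac1{2s^3},\qquad\Theta(\rho)-\Theta(k)=\frac{s^2-1}{\psi_0\psi_1}-\frac{s^3-1}{2s^3},$$
$$\int_k^\rho(\Theta-\Theta(k))=\frac{(s^2-1)^2F(y)}{\psi_0\psi_1}-\frac{(s-1)^2(2s+1)}{2s^3}.$$
By Definition 2, all three expressions vanish:
$$\Theta(k)=\Theta(\rho)=\int_k^\rho\Theta=0.\tag{5}$$

Suppose that $\rho\le2/3$. Then $\Theta$ is strictly concave and $\Theta'(\rho)=\frac1{2\rho}-\frac34\ge0$, so $\Theta<0$ on $[0,\rho)$.

Suppose that $\rho>2/3$. By (5), $\Theta$ has a zero inside $(k,\rho)$, so $\Theta'$ has two. The sign of $\Theta'$ is that of the strictly convex function $(\xi'')^{-1/2}-\psi$, so its sign pattern is $+,-,+$. Thus $\Theta$ is negative on $[0,k)$, then positive, then negative.

In both cases,
$$\Theta<0\ \text{ on }[0,k),\qquad\int_q^\rho\Theta\le0\ \text{ for all }q\in[0,\rho].\tag{6}$$
For admissible $\varphi$, convexity of $1/x$, integration by parts and (5) give
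$$2\mathcal Q(\varphi)-2\mathcal Q(\psi)\ge\int_0^\rho\Theta\,(\varphi'-\psi')=\int_0^\rho\Theta\,\varphi' .$$
This is nonnegative by (6), because $-\varphi'$ is nonnegative and nondecreasing. Hence $\psi$ minimizes $\mathcal Q$. Comparing it with its constant multiples shows that the limit in Lemma 2 is
$$\tilde G(\rho)=\int_0^\rho\frac{dq}{\psi(q)}.\tag{7}$$

For $\rho'$ near $\rho$, change the length of the flat piece of $\psi$ by $\rho'-\rho$. Since $\xi$ depends only on $\rho-q$, this test function gives $\tilde G(\rho')\le\tilde G(\rho)+(\rho'-\rho)/(2\psi_0)$. Exchanging $\rho$ and $\rho'$ and using continuity of $\chi$, we obtain $\tilde G'=1/(2\sqrt\chi)$. As $\tilde G(\rho)=\sqrt{\rho/2}$ near zero, $\tilde G=G$. ∎

**Rescaling the objective.** By equivariance, we take $\Sigma=I$ and $\beta^*=0$. We write $B_R$ for the centered ball of radius $R$ and $\zeta$ for a standard normal variable. The constants $c,C$ do not depend on $n$, $d$ or the scale.

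A scale between $\sigma$ and $1$ is written as $\sqrt2h$. Except in the proof of Theorem 2, we only need $h=\sigma/\sqrt2$. Put $u=\beta/h$, $K(t)=e^{-t^2/2}$, and
$$S(u)=\sum_{i=1}^nK(\varepsilon_i/h-x_i\cdot u),\qquad N=\sqrt\pi\,p(0)nh,\qquad W=\frac{S-\mathbb ES}{\sqrt N}.$$
Assumption 2 gives $N/d\ge cn^\nu$. With $m(v)=\mathbb Ep(\sqrt v\zeta)$, we have $\mathbb ES(u)=\sqrt{2\pi}\,nh\,m(h^2(1+|u|^2))$. The estimator therefore corresponds to a maximizer $\hat u$ of
$$H(u)=\frac{S(u)-\sqrt{2\pi}\,nh\,p(0)}{\sqrt{Nd}}=\frac{W(u)}{\sqrt d}-D(|u|^2).$$
Here, with $\kappa'=\kappa\,\mathbb E|\zeta|^\gamma$,
$$D(\rho)=\lambda\,\frac{m(0)-m(h^2(1+\rho))}{\kappa'h^\gamma},\qquad\lambda=\frac{\sqrt{2\pi}\,\kappa'nh^{1+\gamma}}{\sqrt{Nd}}=\frac{\sqrt\tau}\gamma,$$
and $\tau$ is evaluated at the scale $\sqrt2h$. Up to a fixed rescaling of $\eta$, the set in Theorem 2 is
$$\mathcal M_\eta=\{u:H(u)\ge\sup H-\eta\lambda\}.$$

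Assumption 1 gives $|p(0)-p(t)|\le C|t|^\gamma$ for all $t$. Differentiating the Gaussian density under the integral and using dominated convergence,
$$\frac{d^j}{dv^j}\big(m(0)-m(v)-\kappa'v^{\gamma/2}\big)=o(v^{\gamma/2-j})\qquad(v\to0,\ j=0,1,2).$$
Also $m'<0$ on $(0,\infty)$. In the Fourier case, this follows from $m(v)=\frac1{2\pi}\int\hat p(\omega)e^{-v\omega^2/2}d\omega$. In the unimodal case, write the symmetrization of $p$ as a mixture of centered uniform densities.

Consequently, as $h\to0$, $D/\lambda\to(1+\rho)^{\gamma/2}$ in $C^2$ on bounded intervals. Uniformly in $h$, we have $0\le D(\rho)\le C\lambda(1+\rho)^{\gamma/2}$ and
$$D'\ge c\lambda,\quad|D''|\le C\lambda\quad\text{on }[0,1];\qquad D(\rho)-D(0)\ge c\lambda\min(\rho,\rho^{\gamma/2})\quad\text{on }[0,h^{-2}].\tag{8}$$

**Lemma 5.** *For each $h$, with probability $1-O(1/n)$, the following bounds hold for all $2\le R\le n$.*

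- *(a) $\sup_{B_R}\|\nabla^jW\|\le C\sqrt{d\log R}$ for $j=0,1,2$.*
- *(b) $\|\nabla^2W(u)-\nabla^2W(u')\|\le\sqrt d\,(C|u-u'|^{1/2}+o(1))$ on $B_2$.*
- *(c) $\sup_{B_R}W\le\sqrt d\,(\sqrt{2\log R}+C)$.*
- *(d) $S(u)\le S(0)-cnh$ whenever $|u|\ge1/h$.*

*Part (a) remains true if $K$ is replaced by any given function whose derivatives of orders $0$ to $3$ are bounded by $Ce^{-|t|}$.*

*Proof.* For $a=(u,v)$ with $|v|\le1$, let $\phi_a=K^{(j)}(\varepsilon/h-X\cdot u)(X\cdot v)^j$. The density of $\varepsilon/h$ is at most $hp(0)$. Hence $\mathbb E[(\phi_a-\phi_{a'})^2\mid X]\le Ch\,P(X)$, where
$$P(X)=(X\cdot(u-u'))^2(X\cdot v)^{2j}+((X\cdot v)^j-(X\cdot v')^j)^2,\qquad\|P\|_{L^2}\le C|a-a'|^2 .$$
Also $|\phi_a-\phi_{a'}|\le C(1+(X\cdot v)^2+(X\cdot v')^2)$. By Cauchy–Schwarz, $\mathbb E|\phi_a-\phi_{a'}|^r\le r!\,C^rh|a-a'|^2$ for all integers $r\ge2$.

Bernstein's inequality now bounds the increment of $\nabla^jW(u)[v^{\otimes j}]$ between $a$ and $a'$ by
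$$C\big(|a-a'|\sqrt x+x/\sqrt N\big)$$
with probability at least $1-2e^{-x}$. A single value obeys the same bound with $1$ in place of $|a-a'|$.

For dyadic $R$, chain over nets of mesh $2^{-l}$, $0\le l\le10\log_2n$, taking $x=Cd(l+\log R)$. The terms $x/\sqrt N$ sum to $O(d\log^2n/\sqrt N)=o(\sqrt d)$. The last link is negligible, because the process is $n^3$-Lipschitz when $\max_i|x_i|^2\le Cd$. Since $d\ge\log n$, the total failure probability is $O(1/n)$. This proves (a). Starting the chain at mesh comparable to $|u-u'|$ proves (b).

For (c), note that $\operatorname{Var}W(u)\le1$, so $\mathbb P(W(u)>\sqrt{2x}+x/\sqrt N)\le e^{-x}$. Apply this on a net of mesh $(\log R)^{-1/2}$, and use (a) with $j=1$ between net points.

For (d), the slabs $\{(x,y):|y-\beta\cdot x|<b\}$ form a class of VC dimension $O(d)$. The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) gives $P_n-P\le C\sqrt{P_n\,d\log n/n}$ on all slabs, with probability $1-O(1/n)$. Here $P_n$ and $P$ are the empirical and true measures. Integrating over the level sets of $K$ yields
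$$S(u)\le(1+\delta)\mathbb ES(u)+C_\delta d\log n\qquad\text{for all }u.$$
Since $m(h^2)-m(h^2+1)\ge c$ and $S(0)\ge\mathbb ES(0)-C\sqrt{Nd}$, a small fixed $\delta$ gives (d). ∎

Part (d) shows that $\hat u$ exists. Part (a) and (8) give
$$H(u)-H(0)\le C\sqrt{\log(2+|u|)}-c\lambda\min(|u|^2,|u|^\gamma)\qquad(|u|\le1/h).\tag{9}$$
Thus, if $\lambda$ is bounded below and $\eta$ is small, then $\mathcal M_\eta\subset B_R$ for a fixed $R$.

Let $W'$ be the process built from $z^t$. Let $Z'$ be a copy of $Z$, jointly Gaussian with it, with cross-covariance $t\,\mathcal C$. For $t=1$, this means $W'=W$ and $Z'=Z$.

**Lemma 6.** *Suppose that $R=R_n\ge1$ and $hR\le n^{-c}$. For any deterministic nonempty $T\subset B_R\times B_R$ and any bounded function $b$ on $T$,*
$$\sup_T\Big[\frac{W(u)+W'(u')}{\sqrt d}+b\Big]-\mathbb E\sup_T\Big[\frac{Z(u)+Z'(u')}{\sqrt d}+b\Big]=o_P(1).$$

*Proof.* Divide $T$ into at most $\exp(Cd\log n)$ cells of diameter $n^{-10}$. In each cell, keep one point where $b$ is within $1/n$ of its supremum. The Lipschitz bound above and Dudley's inequality for $Z$ show that this changes both terms negligibly. We may thus assume that $\log|T|\le Cd\log n$.

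Write $W(u)+W'(u')=\sum_iV_i$, where the $V_i$ are independent centered vectors in $\mathbb R^T$. Their coordinates are bounded by $C/\sqrt N$ and have variance at most $C/n$. Put $L=\log^2n$ and
$$\mathcal F(V)=\frac1{Ld}\log\sum_{a\in T}\exp\big(L\sqrt d\,V(a)+Ld\,b(a)\big).$$
This differs from $\max(V/\sqrt d+b)$ by $O(1/\log n)$.

Replace the $V_i$ one at a time by Gaussian vectors with the same covariance. Adding the $i$th vector changes $\mathcal F$ by $(Ld)^{-1}\log\langle e^U\rangle$. Here $U=L\sqrt d\,V_i$, and $\langle\cdot\rangle$ averages over a probability measure on $T$ that is independent of $V_i$.

Expand $x\mapsto\log\langle e^{xU}\rangle$ to second order at zero. The expectations of these terms depend only on the covariance of $U$. For $0\le x\le1$, the third derivative is bounded in absolute value by
$$8\,\frac{\langle|U|^3e^{xU}\rangle}{\langle e^{xU}\rangle}\le8\langle|U|^3e^{|U|}\rangle\langle e^{|U|}\rangle\le8\langle|U|^3e^{2|U|}\rangle,$$
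by Jensen's and Chebyshev's association inequalities. Since $L\sqrt{d/N}\to0$, the last expression has expectation at most $CL^3d^{3/2}/(n\sqrt N)$, both for $V_i$ and for its Gaussian replacement. The total change in $\mathbb E\mathcal F$ is therefore $O(L^2\sqrt{d/N})=o(1)$.

For the original vectors, $|\log\langle e^U\rangle|\le C\langle|U|\rangle$. The Efron–Stein inequality then gives $\operatorname{Var}\mathcal F\le C/d$.

It remains to compare covariances. We have
$$\int K(x-a)K(x-a')\,dx=\sqrt\pi\,e^{-(a-a')^2/4},\qquad\mathbb Ee^{-(X\cdot v)^2/4}=\mathcal C(v).$$
Together with $|p(0)-p(hx)|\le C|hx|^\gamma$, these give
$$\operatorname{Cov}(W(u),W(u'))=\mathcal C(u-u')+O((hR)^\gamma+h).$$
The cross-covariance of $W$ and $W'$ is $\lfloor tn\rfloor/n$ times this. The errors are polynomially small in $n$, so the second part of Lemma 1 finishes the proof. ∎

If $\lambda$ is bounded, then $h^{2\gamma+1}\le Cd/n\le Cn^{-\nu}$, and Lemma 6 applies to every fixed $R$.

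**Proof of Theorem 1.** We have $\|f_z-f^*\|^2=\sigma^2|\hat u|^2/2$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $\lambda$ stays in a compact subset of $(0,\infty)$.* Put $\Psi(\rho)=G(\rho)-\lambda(1+\rho)^{\gamma/2}$. Lemmas 4 and 6 apply at each fixed radius, and Lemma 5(a) gives equicontinuity in the radius. Hence
$$\sup_{0\le r\le R}\Big|\max_{|u|=r}H(u)-\Psi(r^2)\Big|=o_P(1).\tag{10}$$
The sign of $\Psi'(\rho)$ is that of $1-\tau\chi(\rho)(1+\rho)^{\gamma-2}$. By Lemma 3, $\rho(\tau)$ is the unique maximizer of $\Psi$. Since $\hat u\in B_R$, we get $|\hat u|^2=\rho(\tau)+o_P(1)$.

*Case 2: $\lambda\to\infty$.* By (9), $|\hat u|=o_P(1)$. Stationarity and Lemma 5(a) give
$$(1+o_P(1))\gamma\lambda\,\hat u=\nabla W(0)/\sqrt d+O_P(|\hat u|).$$
Given the noise, $\nabla W(0)$ is centered Gaussian with covariance $N^{-1}\sum_iK'(\varepsilon_i/h)^2I$. The scalar factor tends to $1/2$ by Chebyshev's inequality. Thus $|\hat u|^2=(1+o_P(1))/(2\tau)$, in agreement with (2).

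*Case 3: $\lambda\to0$.* Put $r=\lambda^{-1/\gamma}$. Then $hr\le C(d/N)^{1/(2\gamma)}\le n^{-c}$ and $D(r^2)\le C$. The ball $B_r$ contains at least $(r/\log r)^d$ points at mutual distances at least $\log r$. The correlations of $Z$ between these points tend to zero. Comparison with independent Gaussians, followed by Lemma 6, gives
$$\sup H\ge(1-o_P(1))\sqrt{2\log r}.$$
For fixed $\delta>0$, Lemma 5(c) now excludes $|\hat u|\le r^{1-\delta}$. Inequality (9) and Lemma 5(d) exclude $|\hat u|\ge r^{1+\delta}$. ∎

**Proof of Theorem 2.** At every scale used by the algorithm, $\lambda\ge\lambda_1$ for a constant $\lambda_1>\sqrt{\tau_c}/\gamma$. We first prove the following property, with $\eta$ and $c$ independent of the scale:
$$\mathcal M_\eta\text{ lies in a ball on which }\nabla^2H\preceq-c\lambda I.\tag{11}$$
At the final scale, this is the first statement of the theorem.

*Step 1: large $\lambda$.* By (8) and Lemma 5(a), $\nabla^2H\preceq(C-c\lambda+C\lambda r_0^2)I$ on $B_{r_0}$ for $r_0\le1$. Choose $r_0$ small. By (9) and Lemma 5(d), $\mathcal M_\eta\subset B_{r_0}$ when $\eta$ is small and $\lambda$ exceeds a constant $\Lambda$. After enlarging $\Lambda$, (11) holds with probability $1-O(1/n)$.

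*Step 2: a bound for pairs.* Let $\lambda_1\le\lambda\le\Lambda$. Then $r=\sqrt{\rho(\tau)}$ is smaller than $\sqrt{2/3}$ by a fixed amount, and $\Psi^*:=\max\Psi=r/\sqrt2-\lambda(1+r^2)^{\gamma/2}$. We claim that there is $c_1>0$ such that, for each fixed $\delta\in(0,1]$,
$$\sup_{u,u'\in B_1,\ |u-u'|=2\delta}\frac{H(u)+H(u')}2\le\Psi^*-c_1\delta^2+o_P(1).\tag{12}$$

Write the two points as $w\pm v$ with $|v|=\delta$, and put $\bar Z(w,v)=\frac12(Z(w+v)+Z(w-v))$. Define $b_\pm>0$ by
$$b_\pm^2=\tfrac14\big(1\pm(1+2\delta^2)^{-3/2}\big).$$
Let $\omega$ be a random vector with characteristic function $\mathcal C$. Then
$$\begin{aligned}\mathbb E(\bar Z(w,v)-\bar Z(w',v'))^2&=\mathbb E\,|e^{i\omega\cdot w}\cos(\omega\cdot v)-e^{i\omega\cdot w'}\cos(\omega\cdot v')|^2\\&\le\mathbb E(\cos(\omega\cdot v)-\cos(\omega\cdot v'))^2\\&\quad+\tfrac12\mathbb E\big[(\cos^2(\omega\cdot v)+\cos^2(\omega\cdot v'))(\omega\cdot(w-w'))^2\big].\end{aligned}$$
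The second term is at most $b_+^2|w-w'|^2$, because
$$\mathbb E[\cos^2(\omega\cdot v)\,\omega\omega^\top]=-\tfrac12\big(\nabla^2\mathcal C(0)+\nabla^2\mathcal C(2v)\big)\preceq b_+^2I.$$
The first term equals $2\phi(\delta^2)-2\phi(v\cdot v')$, where $\phi(q)=\frac12\sum_\pm(1+\delta^2\pm q)^{-1/2}$. This function is convex and $\phi'(\delta^2)=b_-^2$, so the first term is at most $b_-^2|v-v'|^2$.

For an upper bound, Lemmas 6 and 1 therefore let us replace the random part by $(b_+g_1\cdot w+b_-g_2\cdot v)/\sqrt d$, where $g_1,g_2$ are independent standard Gaussian vectors. Up to $o(1)$ in $L^1$, the vectors $g_j/\sqrt d$ form an orthonormal pair $e_1,e_2$. The vectors $e_\pm=\sqrt2(b_+e_1\pm b_-e_2)$ have unit length, and it remains to bound
$$\frac12\sum_\pm\Big[\frac{e_\pm\cdot(w\pm v)}{\sqrt2}-\lambda(1+|w\pm v|^2)^{\gamma/2}\Big].\tag{13}$$

The function $x/\sqrt2-\lambda(1+x^2)^{\gamma/2}$ is stationary at $r$. Its second derivative is $-\lambda\gamma(1+x^2)^{\gamma/2-2}(1+(\gamma-1)x^2)$, which is at most $-c$ on $[0,1]$. For a unit vector $e$, we have $|u-re|^2=(|u|-r)^2+2r(|u|-e\cdot u)$. It follows that
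$$e\cdot u/\sqrt2-\lambda(1+|u|^2)^{\gamma/2}\le\Psi^*-c_0|u-re|^2\qquad(u\in B_1).$$
So (13) is at most $\Psi^*-\frac{c_0}4|2v-r(e_+-e_-)|^2$. Finally, $|e_+-e_-|=2\sqrt2\,b_-\le\sqrt6\,\delta$, which bounds (13) by
$$\Psi^*-c_0\big(1-r\sqrt{3/2}\big)^2\delta^2 .$$
This proves (12).

*Step 3: from pairs to concavity.* By (10), $\sup H=\Psi^*+o_P(1)$, and $\mathcal M_\eta\subset B_{0.9}$ for small $\eta$. By Lemma 5(b) and the $C^2$ convergence of $D/\lambda$, we can fix $\delta<1/30$ such that $\nabla^2H$ varies by at most $c_1/2$ between points of $B_1$ at distance at most $3\delta$. Take $\eta\Lambda\le c_1\delta^2/4$.

Apply (12) on a fine finite grid of values in $[\delta,1]$, and use the Lipschitz bound of Lemma 5(a). This shows that $\mathcal M_\eta$ has diameter at most $2\delta$.

Next apply (12) to the points $\hat u\pm\delta e$. Simultaneously for all unit vectors $e$,
$$H(\hat u+\delta e)+H(\hat u-\delta e)-2H(\hat u)\le-c_1\delta^2 .$$
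Hence $\nabla^2H[e,e]\le-c_1$ at some point of the segment between them. By the choice of $\delta$, we have $\nabla^2H\preceq-\frac{c_1}2I$ on the ball of radius $2\delta$ around $\hat u$. This proves (11) with probability tending to one. The constants are uniform over $\lambda\in[\lambda_1,\Lambda]$.

*Step 4: the algorithm.* There are $O(\log n)$ scales, and only boundedly many have $\lambda\le\Lambda$. So, with probability tending to one, (11) and Lemma 5 hold at all of them, and $\sum_ix_ix_i^\top\preceq2nI$.

An IRLS step maximizes the quadratic minorant of $S$ obtained from $K(t)\ge K(t_0)(1-(t^2-t_0^2)/2)$. It therefore increases $S$ by at least $|\nabla S|^2/(4n)$. In particular, the iterates never leave $\mathcal M_\eta$ once they are in it.

On $\mathcal M_\eta$, (11) gives $|\nabla H(u)|^2\ge c(H(\hat u)-H(u))$ and $H(\hat u)-H(u)\ge c|u-\hat u|^2$. Each step thus multiplies the gap $H(\hat u)-H(u)$ by at most $1-c\sqrt{Nd}/n$. After $n^2$ steps, the gap is at most $e^{-3n}$ and the distance to $\hat u$ is at most $e^{-n}$.

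It remains to check that each stage starts in $\mathcal M_\eta$. At the first stage, $\lambda\to\infty$, and the gap of $f_0$ is at most $C+o_P(\lambda)$.

Now pass from $h$ to $h'\in[\vartheta h,h)$, where $\vartheta\ge1/2$. The current iterate and the next maximizer both satisfy $|\beta|\le Rh$. View $S_{h'}-S_h$ as a function of $\beta$ on this ball.

Apply Lemma 5(a) to the kernel $(K(th/h')-K(t))/(1-\vartheta)$. It bounds the centered part of $S_{h'}-S_h$ by $C(1-\vartheta)\sqrt{Nd}$. The mean differs from a constant by at most $C(1-\vartheta)nh^{1+\gamma}$, because the derivative in $h$ of $h\,(m(h^2+|\beta|^2)-m(0))$ is $O(h^\gamma)$.

Since $nh^{1+\gamma}\asymp\lambda\sqrt{Nd}$ and $\lambda\ge\lambda_1$, the gap at the new scale is at most $C(1-\vartheta)\lambda+o(1)$. This is below $\eta\lambda$ when $\vartheta$ is close enough to one. ∎

**Proof of Theorem 3.** We keep the notation of Lemma 4. The function $t\chi(\rho)\xi'(q)-q$ is convex, positive for $q\le0$, and negative at $k$. It therefore has exactly one zero $q_t$ in $[-\rho,k]$, and $0<q_t<k$. By (6), $q_t\to k$ as $t\uparrow1$.

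The number $\Delta_t=\rho-q_t$ is the solution described in the theorem, and $\rho-k=s^2-1$. By Theorem 1, it suffices to show that the two maximizers satisfy $\hat u\cdot\hat u'\to q_t$ in probability.

Fix $q\in[-\rho,\rho]$, and let
$$T_q=\{(u^1,u^2):|u^1|^2=|u^2|^2=\rho,\ u^1\cdot u^2=q\},\qquad\Phi=\sqrt d\,\big(Z(u^1)+Z'(u^2)\big).$$
We will bound $\mathbb E\max_{T_q}\Phi$.

*Step 1: comparison fields.* Put $q_0=\min(q,k)$, $q_1=\max(q,k)$, $\theta(x)=x\xi'(x)-\xi(x)$, and
$$v_0^\pm=\xi'(k)\pm t\xi'(q_0),\qquad v_1^\pm=(1\pm t)(\xi'(q_1)-\xi'(k)),\qquad v_2=\xi'(\rho)-\xi'(q_1).$$
These numbers are nonnegative. Let $u^\pm=(u^1\pm u^2)/\sqrt2$. For $\alpha=(i,j)\in\mathbb N^2$, define
$$g_\alpha^\pm=\sqrt{v_0^\pm}\,\mathbf g^\pm+\sqrt{v_1^\pm}\,\mathbf g_i^\pm+\sqrt{v_2}\,\mathbf g_{ij}^\pm,\qquad L_\alpha=\sqrt d\sum_\pm g_\alpha^\pm\cdot u^\pm,$$
$$J_\alpha=\sqrt{2d(1+t)(\theta(q_1)-\theta(k))}\;\zeta_i+\sqrt{2d(\theta(\rho)-\theta(q_1))}\;\zeta_{ij}.$$
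Here the vectors $\mathbf g$ and the scalars $\zeta$ are standard Gaussian, independent of each other and of $\Phi$.

Let $Q^0,Q^1,Q^2$ be the symmetric $2\times2$ matrices whose (diagonal, off-diagonal) entries are $(k,q_0)$, $(q_1,q)$ and $(\rho,q)$. Put $t_{11}=t_{22}=1$ and $t_{12}=t_{21}=t$. Suppose that $\alpha$ and $\tilde\alpha$ share exactly $l$ initial coordinates. Then the covariance of $\Phi+J$ between $(u,\alpha)$ and $(\tilde u,\tilde\alpha)$, minus that of $L$, equals a fixed constant plus
$$d\sum_{a,b=1}^2t_{ab}\big[\xi(u^a\cdot\tilde u^b)-\xi'(Q^l_{ab})\,u^a\cdot\tilde u^b+\theta(Q^l_{ab})\big].$$
Each bracket is nonnegative because $\xi$ is convex. Each vanishes when $(u,\alpha)=(\tilde u,\tilde\alpha)$. So the increments of $\Phi+J$ have variance at most those of $L$.

*Step 2: Poisson weights.* Let $\mu=(\psi_0-\psi_1)/(\rho-k)$ if $\rho>2/3$, and $\mu=1$ otherwise. Put $\mu_1=\mu/(1+t)$. Let $(\pi_i)_i$ and $(\pi_{ij})_j$, $i\in\mathbb N$, be independent Poisson processes of intensity $e^{-x}dx$, and set $V_\alpha=\pi_i/\mu_1+\pi_{ij}/\mu$. Lemma 1, applied conditionally on $V$, and monotone convergence give
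$$\mathbb E\max_{T_q}\Phi+\mathbb E\max_\alpha(V_\alpha+J_\alpha)\le\mathbb E\max_\alpha\big(V_\alpha+\max_{T_q}L_\alpha\big).\tag{14}$$

For i.i.d. marks $M_i$, the variable $\max_i(\pi_i+M_i)-\log\mathbb Ee^{M_1}$ is standard Gumbel. Apply this fact at both levels. If $F_\alpha$ is a fixed function $F$ of the Gaussian variables attached to $\alpha$, then
$$\mathbb E\max(V_\alpha+F_\alpha)=\mathbb E\max V_\alpha+\mu_1^{-1}\,\mathbb E_0\log\mathbb E_1\big(\mathbb E_2e^{\mu F}\big)^{\mu_1/\mu},$$
where $\mathbb E_l$ integrates the variables with $l$ indices. The first term is finite because $\mu_1<\mu$. For $F=J$, the second term is $d\mu(\theta(\rho)-\theta(k))$.

For $|\delta|\le1/(2\psi_0)$, put
$$a_\pm=1/\psi_1\pm\delta,\qquad a'_\pm=a_\pm-\mu v_2,\qquad a''_\pm=a'_\pm-\mu_1v_1^\pm .$$
By (5), $\mu(\xi'(\rho)-\xi'(k))=1/\psi_1-1/\psi_0$. Hence $a''_\pm\ge1/\psi_0\pm\delta>0$. Since $|u^\pm|^2=\rho\pm q$,
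$$L_\alpha\le d(\rho/\psi_1+\delta q)+\sum_\pm\frac{|g_\alpha^\pm|^2}{2a_\pm}.$$
At each level we use the identity, valid for $a>\mu v$,
$$\frac1\mu\log\mathbb E\exp\frac{\mu(x+\sqrt v\zeta)^2}{2a}=\frac{x^2}{2(a-\mu v)}+\frac1{2\mu}\log\frac a{a-\mu v}.$$
Then (14) gives $d^{-1}\mathbb E\max_{T_q}\Phi\le U(q,\delta)$, where
$$U(q,\delta)=\frac\rho{\psi_1}+\delta q-\mu(\theta(\rho)-\theta(k))+\frac12\sum_\pm\Big[\frac1\mu\log\frac{a_\pm}{a'_\pm}+\frac1{\mu_1}\log\frac{a'_\pm}{a''_\pm}+\frac{v_0^\pm}{a''_\pm}\Big].$$

*Step 3: strictness.* By (5) and integration by parts,
$$\mu(\theta(\rho)-\theta(k))=\mu\int_k^\rho x\,\xi''(x)\,dx=\mu\int_k^\rho\frac{x\,dx}{\psi(x)^2}=\frac\rho{\psi_1}-\int_0^\rho\frac1\psi .$$
Together with (7), this gives
$$\frac\rho{\psi_1}-\mu(\theta(\rho)-\theta(k))+\frac1\mu\log\frac{\psi_0}{\psi_1}+\psi_0\xi'(k)=2G(\rho).\tag{15}$$

Suppose that $q\le k$. Then $a'_\pm=a''_\pm=1/\psi_0\pm\delta$, so $U(q,0)=2G(\rho)$ by (15). Moreover, $\partial_\delta U(q,0)=q-t\chi(\rho)\xi'(q)$, which is nonzero unless $q=q_t$.

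Suppose that $q>k$, and take $\delta=0$. Then $a'_+=a'_-=:a'$ and $a''_+=1/\psi_0$. The last two terms in the bracket sum to
$$(1\pm t)\Big[\int_0^{\xi'(q)-\xi'(k)}\frac{dx}{a'-\mu_1(1\pm t)x}+\frac{\xi'(k)}{a''_\pm}\Big].$$
Because $t>0$, the quantity in square brackets is strictly smaller for the minus sign than for the plus sign. Replacing the former by the latter turns $U(q,0)$ into the left side of (15). Since $t<1$, we obtain $U(q,0)<2G(\rho)$.

Thus the continuous function $\min_\delta U(q,\delta)$ is strictly below $2G(\rho)$ for every $q\ne q_t$. On the other hand, (10) gives $|\hat u|^2,|\hat u'|^2\to\rho$ and $(W(\hat u)+W'(\hat u'))/\sqrt d\to2G(\rho)$ in probability. Apply Lemma 6 on a fine finite grid of values of $q$ outside a neighborhood of $q_t$, and use the Lipschitz bound of Lemma 5(a). This excludes all such overlaps, so $\hat u\cdot\hat u'\to q_t$. ∎

**Remark 1.** Apply Lemma 5(a) to the resampled observations and to their replacements. It gives $\sup_{B_R}|H-H'|\le C\sqrt{1-t}$, where $H'$ is built from $z^t$. Hence, for every $\eta>0$, we have $\hat u'\in\mathcal M_\eta$ once $t$ is close to one. For $\tau_0<\tau_c$, the diameter of $\mathcal M_\eta$ is therefore at least $\sqrt{2(s^2-1)}$ with probability tending to one, however small $\eta$ is. Property (11) would force a diameter of order $\sqrt\eta$, so it fails.

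**Proof of Theorem 4.** By (2), with $\rho=\rho(\tau)$,
$$(2e(\tau))^{\gamma+1/2}=\rho^{\gamma+1/2}(1+\rho)^{2-\gamma}/\chi(\rho).\tag{16}$$
Since $k+s^2=1+\rho$, the weighted arithmetic–geometric mean inequality gives $\chi(\rho)\le\frac43\big(\frac35(1+\rho)\big)^{5/2}$, with equality at $\rho=2/3$. So (16) is at least a constant times $(\rho/(1+\rho))^{\gamma+1/2}$, again with equality at $2/3$. This proves the first claim.

For $\rho\le2/3$, (16) equals $\frac12\rho^{\gamma-1/2}(1+\rho)^{2-\gamma}$, whose derivative has the sign of $3\rho-(1-2\gamma)$. This proves the remaining claims about $e$.

Now let $\gamma<1/2$. By Theorem 1, the squared error divided by $(d/n)^{2/(2\gamma+1)}$ diverges both when $\tau\to0$ and when $\tau\to\infty$. The bound for arbitrary scale sequences follows by passing to subsequences.

For the minimax claim, put $l_t(x)=\log p(x)-\log p(x-t)$. The additional condition gives $\|l_t\|_\infty\le C|t|^\gamma$ and $\int l_t^2\le C|t|^{2\gamma+1}$. The Kullback–Leibler divergence is $\int p\,l_t=\int p\,(l_t+e^{-l_t}-1)$. It is at most $C|t|^{2\gamma+1}$, by the second bound when $|t|\le1$ and by the first when $|t|>1$.

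Take $2^d$ coefficient vectors in $B_\delta$ at mutual distances at least $\delta/2$. The divergences between the corresponding samples are at most $Cn\delta^{2\gamma+1}$. Fano's inequality with $\delta=c(d/n)^{1/(2\gamma+1)}$ completes the proof. ∎

## 4 Examples

The numbers below are evaluated from the formulas of Section 3.

**Example 1 (Gaussian noise).** For $N(0,1)$ noise, $A=1/4$ and $\sigma_c=(3d/n)^{1/5}$. Above $\sigma_c$, the squared error is asymptotic to $d/(n\sigma^3)$.

For a point below $\sigma_c$, take $s=2$ in (1). Then $y\approx5.62$, $\rho\approx5.41$ and $\chi\approx38.5$, which corresponds to $\sigma\approx0.51\sigma_c$. The squared error is about $2.7\sigma^2$, whereas the classical formula would predict $9.6\sigma^2$. Resampling any fixed fraction of the data moves the estimator by a squared distance greater than $3\sigma^2$.

**Example 2 (Mixtures and Laplace noise).** For the mixture $\sum_jw_jN(0,v_j^2)$,
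$$\sigma_c^5=\frac{3\sum_jw_jv_j^{-1}}{(\sum_jw_jv_j^{-3})^2}\cdot\frac dn .$$
The noise $0.8N(0,0.1^2)+0.2N(0,0.5^2)$ used by Jing and Yang has $\sigma_c\approx0.131\,(d/n)^{1/5}$. For the Laplace density $\frac12e^{-|t|}$, the exponent changes, and $\sigma_c=(5\sqrt{2\pi}\,d/4n)^{1/3}$.

**Example 3 (Linnik noise).** Let $\hat p(\omega)=(1+|\omega|^\alpha)^{-1}$ with $1<\alpha<3/2$. Then
$$\gamma=\alpha-1,\qquad p(0)=\frac1{\alpha\sin(\pi/\alpha)},\qquad\kappa=\frac1{2\Gamma(\alpha)\sin(\pi\gamma/2)} .$$
The density has the form $\int_0^\infty e^{-v|t|}w(v)\,dv$ with $w(v)\asymp\min(v^\alpha,v^{-\alpha})$ (Kotz et al., 1995). This gives the condition on $(\log p)'$ in Theorem 4.

Annealed IRLS at the optimal scale thus attains the minimax rate $(d/n)^{2/(2\alpha-1)}$. This is the high-dimensional form of the classical cusp rate (Ibragimov and Has'minskii, 1981). For $\alpha=5/4$, the optimal scale is about $1.66\,\sigma_c$, and the squared error is asymptotic to $\sigma^2/12\asymp(d/n)^{4/3}$.

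## 5 Conclusion

MCCR with a vanishing scale changes phase exactly when its squared error reaches $\sigma^2/3$. At larger scales, the estimator is unique, stable and computable. At smaller scales, it is chaotic and less accurate than at the transition. For sharply peaked noise, the optimal scale tends to zero, lies in the computable phase, and gives an error of smaller order than $d/n$.

The results are limited to linear models with Gaussian design and bounded noise density. When $\sigma/\sigma_c\to0$, we determine only the exponent of the error. Below the transition, we rule out stable algorithms, but not all polynomial-time algorithms.
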